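# A characterization of product-limit estimators by their bias in missing data and biased sampling models with finite support

Claude

*Autonomous unpublished manuscript*

We determine when the nonparametric maximum likelihood estimator of a distribution with known finite support is unbiased up to an exponentially small term. In a missing data model this happens precisely when it is a product-limit estimator; otherwise the bias has exact order $n^{-2}$ at almost every distribution. The proof rests on an identity which writes a weighted divergence of the $n^{-2}$ bias as a sum of two squares. In identifiable biased sampling models with an unknown selection distribution and no censoring, the same alternative holds with $n^{-1}$ in place of $n^{-2}$. There the exceptional schemes are the truncations to nested or disjoint sets.

*Keywords:* Coarsening at random; Duhamel equation; efficient influence function; higher-order bias; truncation

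## 1. Introduction

Suppose that $Y_1,\dots,Y_n$ are drawn independently from $P_{F,G}$, where $F$ is the law of a variable $X$ and $G$ governs how $X$ is censored or selected. Write $P_n$ for the empirical distribution, $Pf$ for $\int f\,dP$, and $F_n$ for the nonparametric maximum likelihood estimator (NPMLE). Van der Laan (1995) considered models in which $P_{F,G}$ is a measure linear in $F$, divided by its total mass $\alpha(F,G)$. For a linear parameter $\Psi$ with efficient influence function $\ell^*$ he showed, under weak conditions, that

$$\Psi(F_n)-\Psi(F)=\frac{\alpha(F,G)}{\alpha(F_n,G)}\,(P_n-P_{F,G})\,\ell^*(F_n,G,\Psi).\tag{1}$$

He used (1) as a route to efficiency. In his example, random truncation, $F_n$ is the product-limit estimator, and (1) is the Duhamel equation of Gill and Johansen (1990).

The Duhamel equation says more than efficiency. As long as the risk sets are non-empty, it represents the error as a martingale, so that the error has mean zero. This suggests a converse question. For which censoring and selection schemes does the right-hand side of (1) have mean zero, up to an exponentially small term? Can this happen for an NPMLE which is defined only implicitly?

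We answer these questions when $F$ has a known finite support. The observations may take values in any measurable space.

For missing data models the bias is $\beta/n^2+O(n^{-5/2})$, where $\beta$ is a vector field on the parameter space (see (6)). Our main identity (7) expresses a weighted divergence of $\beta$ as a sum of two squares. If this sum vanishes at a single interior point, the model must have a tree of risk sets. Hence either the NPMLE is a product-limit estimator and its bias is exponentially small, or the bias has exact order $n^{-2}$ almost everywhere (Theorem 2). In particular, no such model has a bias of generic order $n^{-3}$.

For identifiable biased sampling models with unknown $G$ we prove the corresponding alternative at order $n^{-1}$ (Theorem 3). We do not treat censoring and truncation simultaneously.

The near-unbiasedness of the standard product-limit estimators is classical (Kaplan and Meier 1958; Gill 1980; Woodroofe 1985). Without a restriction such as ours, empty risk sets in the tail can give even the Kaplan–Meier estimator a bias of polynomial order (Stute 1994). General bias expansions are given by Cox and Snell (1968) and Shenton and Bowman (1977), and it is known that the $n^{-1}$ term vanishes in mixture families (Amari 1985). Rubin (1974) studied the factorization of incomplete data likelihoods. Huh (2014) and Duarte *et al.* (2021) characterized the discrete models whose maximum likelihood estimator is rational, which include tree models. We know of no earlier result that recovers the structure of a censoring or truncation scheme from its bias, nor of an earlier sign constraint such as (7).

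We first derive the identity, then analyse the case in which it vanishes, and finally turn to biased sampling.

## 2. Missing data models

Let $X$ take finitely many values, and let $Y$ be drawn from a Markov kernel given $X$. The kernel may be known, or may be unknown but enter the likelihood only through a factor free of $F$. In either case we can keep it fixed. The laws of $Y$ then form a finite-dimensional convex set, and this is all that we use.

Accordingly, let $\Theta\subset\mathbb R^d$, $d\ge1$, be compact and convex with non-empty interior, and let $\theta\mapsto P_\theta$ be an injective affine map into the probability measures on some measurable space. We call this a *convex model*. The identifiable linear parameters of $F$ are the affine functions of $\theta$. Let $\theta_n$ be any measurable maximizer of the likelihood over $\Theta$.

No regularity conditions are needed at an interior point $\theta$. We have

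$$dP_{\theta+u}=(1+u\cdot s_\theta)\,dP_\theta,\qquad s_{\theta+u}=\frac{s_\theta}{1+u\cdot s_\theta},$$

and the score $s_\theta$ is bounded because $\theta\pm u\in\Theta$ for all small $u$. The information $I(\theta)=P_\theta s_\theta s_\theta^{\mathrm T}$ is non-singular by injectivity. The efficient influence function $\ell_\theta=I(\theta)^{-1}s_\theta$ therefore has derivatives of all orders in $\theta$, locally bounded uniformly in $y$. For interior $\vartheta$,

$$P_\theta\ell_\vartheta=\theta-\vartheta.\tag{2}$$

Thus $\vartheta$ solves the score equation if and only if $\vartheta-\theta=(P_n-P_\theta)\ell_\vartheta$, which is (1).

Define the $d\times d$ matrices and the vector

$$r_\theta(y)=-\frac{\partial\ell_\theta(y)}{\partial\theta},\qquad N(\theta)=P_\theta\,r_\theta^2,\qquad \beta(\theta)=-P_\theta\,[r_\theta^2\,\ell_\theta].$$

These transform as tensors under affine changes of parameter. At any given point we may therefore use *standard coordinates*, in which $I(\theta)$ is the identity matrix. We then drop the subscript $\theta$ and sum over repeated indices.

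Let $S\subset L^2(P)$ be the span of $s_1,\dots,s_d$, let $\Pi$ be the projection on $S$, and put $\Pi^\perp=1-\Pi$. Let $T$, $Q$ and $M$ be the third, fourth and fifth moment tensors of $s$. From

$$P_{\theta+u}\,s_{\theta+u}^{\otimes m}=P\,[s^{\otimes m}(1+u\cdot s)^{1-m}]$$

we obtain

$$\begin{gathered}\partial_jI_{ab}=-T_{abj},\qquad\partial_j(I^{-1})_{ab}=T_{abj},\qquad \partial_jT_{abc}=-2Q_{abcj},\\ \partial_jQ_{abce}=-3M_{abcej},\qquad \partial_jM_{abcef}=-4P[s_as_bs_cs_es_fs_j].\end{gathered}\tag{3}$$

Differentiating $I\ell=s$ once gives

$$r_{ab}=s_as_b-T_{abc}s_c=\Pi^\perp(s_as_b).\tag{4}$$

So $r$ is symmetric, and it is essentially the curvature array of Efron (1975). Differentiating twice gives

$$H_{abc}:=\partial_b\partial_c\ell_a=2\Pi^\perp(s_as_bs_c)-T_{abe}r_{ec}-T_{ace}r_{eb}=\Pi^\perp(r_{ab}s_c+r_{ac}s_b).\tag{5}$$

By (2), the expectation under $P_\theta$ of a derivative of $\ell_\vartheta$ does not depend on $\theta$. Hence *every derivative of $\ell$ of positive order is orthogonal to $S$*. Also $Pr$ is the identity matrix and $PH=0$.

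**Lemma 1.** *At every interior point of a convex model,*

$$E_\theta\theta_n=\theta+\beta(\theta)/n^2+O(n^{-5/2}).\tag{6}$$

*Proof.* Put $Z(u)=(P_n-P)\ell_{\theta+u}$. Let $Z_m$ be its $m$th derivative at $0$, and let $\xi=\max_{0\le m\le4}|Z_m|$. Each $Z_m$ is a centred average of bounded variables, so $E\xi^5=O(n^{-5/2})$. Near $0$, $Z(u)$ differs from its Taylor polynomial of degree four by at most a non-random multiple of $|u|^5$.

By Hoeffding's inequality, outside an event of exponentially small probability $\xi$ is small and $P_nss^{\mathrm T}$ is non-singular. Then $Z$ maps the ball of radius $2\xi$ into itself and has a fixed point $u$ there. The point $\theta+u$ solves the score equation, so it equals $\theta_n$ by strict concavity. Repeated substitution in $u=Z(u)$ gives

$$\begin{aligned}u={}&Z_0+Z_1Z_0+\{Z_1^2Z_0+\tfrac12Z_2[Z_0,Z_0]\}\\&+\{Z_1^3Z_0+\tfrac12Z_1Z_2[Z_0,Z_0]+Z_2[Z_0,Z_1Z_0]+\tfrac16Z_3[Z_0,Z_0,Z_0]\}+O(\xi^5).\end{aligned}$$

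All terms are bounded, so the exceptional event is negligible in expectation.

The vector $Z_0$ is uncorrelated with every $Z_m$, $m\ge1$. The first two terms therefore have mean zero. By (4) and $H\perp S$, component $a$ of the cubic terms has mean

$$n^{-2}\{P[r^2s]_a+\tfrac12P[H_{abc}r_{bc}]\}.$$

Up to $O(n^{-3})$, the mean of a quartic term is the sum over pairings of products of covariances. Only pairings that match each $Z_0$ with another $Z_0$ survive, and they contribute

$$-n^{-2}\{\tfrac12P[r_{ab}H_{bcc}]+P[H_{abc}r_{bc}]\}.$$

By (5) and $r\perp S$, both $P[H_{abc}r_{bc}]$ and $P[r_{ab}H_{bcc}]$ equal $2P[r^2s]_a$. The total is $-n^{-2}P[r^2s]_a$. $\square$

The formula for $\beta$ does not reveal when $\beta$ vanishes, since it is odd in $s$ and allows cancellation. We therefore differentiate once more. Let

$$\mathcal D=\frac1{\det I}\sum_a\partial_a(\beta_a\det I).$$

This scalar is unchanged by affine changes of parameter.

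**Theorem 1.** *At every interior point $\theta$ of a convex model, in standard coordinates,*

$$\mathcal D(\theta)=4E\,\big|r(Y)s(Y)-Ns(Y)\big|^2+E\,\big\|r(Y)r(Y')-r(Y')r(Y)\big\|^2,\tag{7}$$

*where $Y,Y'$ are independent with law $P_\theta$ and $\|\cdot\|$ is the Frobenius norm.*

*Proof.* The array $\partial_jI_{ab}$ is symmetric in all three indices, so at the given point $\mathcal D=\partial_j(I\beta)_j$. By (4),

$$(rs)_a=|s|^2s_a-T_{ace}s_cs_e.\tag{8}$$

Multiplying by $-r_{ja}$ and integrating gives

$$(I\beta)_j=T_{jab}Q_{abcc}+Q_{jabc}T_{abc}-M_{jaabb}-T_{jab}T_{ace}T_{bce}.\tag{9}$$

This is an identity between tensors. It holds at neighbouring points too, provided each pair of repeated indices is contracted through $I^{-1}$.

Put $U_{ab}=Q_{abcc}$ and $W_{ab}=T_{ace}T_{bce}$, and define

$$\begin{gathered}K_1=P|s|^6,\qquad K_2=M_{abcee}T_{abc},\qquad K_3=Q_{abce}Q_{abce},\\ K_4=Q_{abce}T_{abf}T_{cef},\qquad K_5=T_{abf}T_{cef}T_{bcj}T_{eaj}.\end{gathered}$$

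We apply $\partial_j$ to (9) using (3), and list separately the derivatives of the moment tensors and of the factors $I^{-1}$.

| Term of (9) | From the moments | From the factors $I^{-1}$ |
|---|---|---|
| $T_{jab}Q_{abcc}$ | $-2\lVert U\rVert^2-3K_2$ | $2\langle U,W\rangle+K_4$ |
| $Q_{jabc}T_{abc}$ | $-3K_2-2K_3$ | $3K_4$ |
| $-M_{jaabb}$ | $4K_1$ | $-2K_2$ |
| $-T_{jab}T_{ace}T_{bce}$ | $2\langle U,W\rangle+4K_4$ | $-2\lVert W\rVert^2-2K_5$ |

Adding the entries,

$$\mathcal D=4(K_1-2K_2+K_4)-2(K_3-2K_4+K_5)-2\|U-W\|^2.$$

By (8), the first bracket is $P|rs|^2$. By (4), $P[r_{ab}r_{ce}]=Q_{abce}-T_{abf}T_{cef}$. Hence $N=U-W$, and with $r'=r(Y')$ the second bracket is

$$P[r_{ab}r_{ce}]\,P[r_{bc}r_{ea}]=E\operatorname{tr}(rr'rr').$$

Since $r\perp S$, we have $P[(rs)s^{\mathrm T}]=Pr^2=N$. It follows that

$$P|rs-Ns|^2=P|rs|^2-\|N\|^2.$$

Finally, since $r$ and $r'$ are symmetric and independent,

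$$E\|rr'-r'r\|^2=2\|N\|^2-2E\operatorname{tr}(rr'rr').$$

Substitution gives (7). $\square$

The commutator term is reminiscent of the identity of Simons (1968) for minimal submanifolds. The first step of Lemma 3 below is the simultaneous diagonalization familiar from that subject.

## 3. Product-limit models

Fix an interior point $\theta$ of a convex model and work modulo null sets. A *risk system* is a list of events $R_1,\dots,R_k$ with two properties:

- each $R_j$ is partitioned into finitely many, and at least two, *cells* $R_{ji}$ of positive probability;
- for $l<j$, the event $R_j$ is either disjoint from $R_l$ or contained in one cell of $R_l$.

Let $S_j$ be the space of mean-zero functions which vanish off $R_j$ and are constant on each of its cells. These spaces are mutually orthogonal. We say that the model is a *product-limit model at $\theta$* if $S=S_1+\dots+S_k$ for some risk system.

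For discrete right-censored data, $R_j$ is the event of being at risk at time $j$, and its cells are failure and survival. For current status data on a grid, the $R_j$ are the disjoint events that fix the inspection time. The next lemma is the usual product-limit argument in this generality.

**Lemma 2.** *If a convex model is a product-limit model at one interior point, it is so at every interior point. At each such point, $E_\theta\theta_n-\theta=O(e^{-\varepsilon n})$ for some $\varepsilon>0$.*

*Proof.* Let $p_{ji}=P(R_{ji}\mid R_j)$. For probability vectors $q_j=(q_{ji})_i$, put

$$f_j=\sum_i(q_{ji}/p_{ji}-1)1_{R_{ji}}\in S_j,\qquad L_q=\prod_j(1+f_j).$$

On $R_j$ the product $\prod_{l<j}(1+f_l)$ has a constant value $\gamma_j$, which depends only on $q_1,\dots,q_{j-1}$. Telescoping gives the Duhamel equation

$$L_q-1=\sum_j\gamma_jf_j.\tag{10}$$

The right-hand side belongs to $S$. It therefore equals $(\vartheta(q)-\theta)\cdot s$ for a unique $\vartheta(q)\in\mathbb R^d$.

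Conversely, suppose that $1+\sum_jg_j\ge0$ with $g_j\in S_j$. Let $\mathcal F_j$ be generated by the cells of $R_1,\dots,R_j$. For $l>j$ the event $R_l$ lies in one atom of $\mathcal F_j$. Hence $1+\sum_{l\le j}g_l$ is the conditional expectation of $1+\sum_lg_l$ given $\mathcal F_j$, and is non-negative. We can therefore solve $\gamma_jf_j=g_j$ recursively for probability vectors $q_j$; if $\gamma_j=0$, then $g_j$ is non-negative with mean zero and so vanishes.

Thus every $P_\vartheta$ has the form $L_qP$, and all $q_{ji}$ are positive when $\vartheta$ is interior. At such a point, differentiating $\log L_q$ in $q_j$ yields the scores $\sum_ih_i1_{R_{ji}}/q_{ji}$ with $\sum_ih_i=0$. These make up the space $S_j$ formed under $P_\vartheta$. Counting dimensions proves the first assertion.

Let $n_{ji}$ and $n_j$ count the observations in $R_{ji}$ and $R_j$. The likelihood is proportional to $\prod q_{ji}^{n_{ji}}$, which is maximized by $\hat q_{ji}=n_{ji}/n_j$. Put $\hat q_j=p_j$ if $n_j=0$. Outside an event of exponentially small probability, all $n_j$ are positive and $\vartheta(\hat q)\in\Theta$, so that $\theta_n=\vartheta(\hat q)$.

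Now condition on the atom of $\mathcal F_{j-1}$ containing each observation, and on which observations lie in $R_j$. Then $\hat\gamma_j$ is fixed and $\hat q_j$ has mean $p_j$. By (10), $E\vartheta(\hat q)=\theta$. Both estimators are bounded, so the second assertion follows. $\square$

We now show that these are the only models in which (7) can vanish.

**Lemma 3.** *If $\mathcal D(\theta)=0$ at an interior point of a convex model, then the model is a product-limit model at $\theta$.*

*Proof.* Both terms of (7) vanish. The symmetric matrices in the support of the law of $r(Y)$ therefore commute, and can be diagonalized simultaneously. Group together the coordinates whose diagonal entries agree almost surely. By (4), $S$ is then an orthogonal sum of non-zero subspaces $S_1,\dots,S_k$, and there are distinct functions $\rho_1,\dots,\rho_k$ such that

$$\Pi^\perp(fg)=\langle f,g\rangle\rho_j\qquad(f\in S_j,\ g\in S).\tag{11}$$

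The matrix $N$ is diagonal too, with entries $c_j=P\rho_j^2$. The equation $rs=Ns$ becomes

$$f\rho_j=c_jf\qquad(f\in S_j).\tag{12}$$

Let $R_j$ be the event on which some member of a basis of $S_j$ is non-zero. By (12), $\rho_j$ is constant on $R_j$.

*Products of different blocks.* Let $f\in S_j$ and $g\in S_l$ with $j\ne l$. By (11), $fg\in S$, and so

$$\Pi^\perp(fgh)=P(fgh)\,\rho_m\qquad(h\in S_m).\tag{13}$$

If $m\notin\{j,l\}$, we may exchange the roles of $f$ and $h$, and find that the left-hand side also equals $P(fgh)\rho_j$. Hence $P(fgh)=0$, and $fg\in S_j+S_l$.

Next let $h\in S_j$. Multiply $fh=\Pi(fh)+\langle f,h\rangle\rho_j$ by $g$, apply $\Pi^\perp$, and compare with (13). This gives

$$P(fgh)\,(\rho_j-\rho_l)=\langle f,h\rangle\,\Pi^\perp(\rho_jg).$$

Since $\rho_j\ne\rho_l$, there is a linear functional $\lambda_j$ on $S_l$ such that

$$\Pi^\perp(\rho_jg)=\lambda_j(g)(\rho_j-\rho_l),\qquad P(fgh)=\lambda_j(g)\langle f,h\rangle.\tag{14}$$

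The same holds with $j$ and $l$ exchanged. Therefore

$$fg=\lambda_j(g)f+\lambda_l(f)g.\tag{15}$$

*The events $R_j$ are nested or disjoint.* Suppose that both coefficients in (15) are non-zero for some $f$ and $g$. Then $f$ and $g$ vanish on the same set. By (12), $\rho_jg=c_jg\in S$, which contradicts the first part of (14). So either $\lambda_l$ vanishes on $S_j$, or $\lambda_j$ vanishes on $S_l$.

Assume the former. By (15), every $g\in S_l$ equals the constant $\lambda_j(g)$ on $R_j$. If all these constants are zero, then $R_j$ and $R_l$ are disjoint. Otherwise $R_j\subset R_l$, and $P(R_j)<P(R_l)$ because the members of $S_l$ have mean zero.

Number the blocks so that $P(R_j)$ is non-increasing. Then the members of $S_l$ are constant on $R_j$ when $l<j$, and $\lambda_j$ vanishes on $S_l$ when $l>j$.

*Products within a block.* Let $f,h\in S_j$. By (11), $fh$ is the sum of its components in the spaces $S_l$ and a multiple of $\rho_j$. By (14), the components with $l>j$ vanish. The components with $l<j$ are constant on $R_j$, and so is $\rho_j$. Hence $fh$ minus its component in $S_j$ is constant on $R_j$. It also vanishes off $R_j$.

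It follows that $S_j+\mathbb R1_{R_j}$ is closed under multiplication. A finite-dimensional algebra of real functions on $R_j$ which contains the constants is spanned by the indicators of a finite partition. Take this partition as the cells of $R_j$. Then $S_j$ is the mean-zero part of the algebra, and by the previous step the cells form a risk system. $\square$

**Theorem 2.** *In every convex model, exactly one of the following holds.*

(i) *The model is a product-limit model at every interior point, and the bias of $\theta_n$ is exponentially small at each such point.*

(ii) *The model is a product-limit model at no interior point. Then $\mathcal D>0$ throughout the interior of $\Theta$, and*

$$n^2(E_\theta\theta_n-\theta)\to\beta(\theta)\ne0$$

*for all interior $\theta$ outside a relatively closed set of Lebesgue measure zero.*

*Proof.* If the model is a product-limit model somewhere, Lemma 2 gives (i). Otherwise $\mathcal D>0$ everywhere, by Theorem 1 and Lemma 3. At a zero of $\beta$ we then have $\sum_a\partial_a\beta_a=\mathcal D>0$, so some $\beta_a$ has non-zero gradient. The zero set is thus locally contained in a smooth hypersurface. Lemma 1 completes the proof. $\square$

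The sign in (7) also constrains the direction of the bias. In case (ii), the field $\beta\det I$ has strictly positive flux out of every closed ball in the interior of $\Theta$. The leading bias therefore cannot point inwards all along the boundary of any such ball. When $d=1$, the function $I\beta$ is strictly increasing in case (ii). The leading bias then changes sign at most once, and is directed away from the point where it does so.

For set-valued observations the alternative can be read off from the censoring sets. Call a family of sets *laminar* if any two of its members are nested or disjoint. Let $X$ range over a finite set $\mathcal X$ with at least two points, and let $Y$ be a subset of $\mathcal X$ containing $X$. Assume coarsening at random (Heitjan and Rubin 1991):

$$\Pr(Y=A\mid X=x)=g_A\qquad(x\in A).$$

**Corollary.** *Suppose that $g_{\{x\}}>0$ for every $x\in\mathcal X$. If $\{A:g_A>0\}$ is laminar, the bias of $F_n$ is exponentially small at every $F$ with support $\mathcal X$. Otherwise it has exact order $n^{-2}$ for almost every $F$.*

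*Proof.* A laminar family, with $\mathcal X$ adjoined, is a tree whose leaves are the singletons. For each non-singleton member $B$, take the event $\{Y\subsetneq B\}$, with cells $\{Y\subseteq B'\}$ indexed by the children $B'$ of $B$. These form a risk system. The likelihood $F(A)$ is the product of the factors $F(B'\mid B)$ along the path from $\mathcal X$ to $A$. Differentiating in these factors shows that the model is a product-limit model.

Conversely, suppose that the model is a product-limit model at $F_0$. By the proof of Lemma 2, every $F$ satisfies

$$F(A)=F_0(A)\prod_{(j,i):\,A\in R_{ji}}q_{ji}/p_{ji}\qquad(g_A>0)$$

for some $q$. Every $q$ also arises from a probability measure $F$, since the formula assigns non-negative mass to all singletons.

Let $x\in A$ with $g_A>0$, and take a cell containing the outcome $A$. Set the corresponding $q_{ji}$ to zero and keep all others positive. Then $F(A)=0$, so $F\{x\}=0$, and the cell must contain the outcome $\{x\}$.

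The cells containing the outcome $\{x\}$ form a chain under inclusion, and those containing the outcome $A$ form an upper segment of this chain. Suppose that $B$ is another possible outcome with $x\in B$. After exchanging $A$ and $B$ if necessary, every cell containing $A$ also contains $B$. Then $F(A)=0$ implies $F(B)=0$ for every $F$, so $B\subseteq A$. Now apply Theorem 2. $\square$

**Example** (*Double censoring*). Let $\mathcal X=\{1,2,3\}$, and allow left and right censoring as in Turnbull (1974), with $g_{\{1,2\}}=g_{\{2,3\}}=1/3$. For uniform $F$, the outcomes $\{1\},\{3\},\{2\},\{1,2\},\{2,3\}$ have probabilities $(2,2,1,2,2)/9$. Orthonormal scores are

$$s_1=\tfrac3{\sqrt5}\,(1,-1,0,\tfrac12,-\tfrac12),\qquad s_2=(1,1,-2,-\tfrac12,-\tfrac12).$$

Here $T_{112}=7/10$, $T_{222}=-1/2$ and $T_{111}=T_{122}=0$, and (9) gives $\beta=(0,16/25)$. The score $s_2$ corresponds to the direction $(1,-2,1)/3$ for the masses of $F$. The three estimated masses therefore have bias

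$$\frac{(16,\,-32,\,16)}{75\,n^2}+O(n^{-5/2}).$$

If either censoring set is removed, the bias becomes exponentially small.

## 4. Biased sampling models

Let $F$ have positive masses $p_x$ on a finite set $\mathcal X$ with at least two points. Let $G$ be an unknown distribution on an arbitrary measurable space. We observe $(X,C)$ with law

$$P_{F,G}(\{x\},dc)=w(x,c)\,p_x\,G(dc)/\alpha,$$

where $w\ge0$ is known, $\int w(x,c)\,G(dc)<\infty$ for each $x$, and $\alpha$ is the normalizing constant.

Join distinct points $x$ and $y$ if $w(x,c)w(y,c)>0$ on a set of positive $G$-measure. We assume that the resulting graph is connected, which is the identifiability condition (cf. Vardi 1985). Put

$$\alpha_c=\sum_xw(x,c)p_x,\qquad\omega_x(c)=w(x,c)p_x/\alpha_c.$$

Maximizing over $G$ leaves the conditional likelihood $\prod_i\omega_{X_i}(C_i)$. Let $F_n$ be its maximizer over positive $p$ when a unique one exists, and any distribution on $\mathcal X$ otherwise.

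Take affine coordinates $\theta$ for $p$, and let $\sigma(x)=\nabla_\theta\log p_x$ and $\bar\sigma(c)=\sum_x\omega_x(c)\sigma(x)$. The efficient score is $s=\sigma(X)-\bar\sigma(C)$. The information is

$$I=\sum_{\{x,y\}}\kappa_{xy}\,(\sigma(x)-\sigma(y))(\sigma(x)-\sigma(y))^{\mathrm T},\qquad\kappa_{xy}=P[\omega_x\omega_y],\tag{16}$$

and it is non-singular by connectedness.

We evaluate all these quantities at the true $G$. They are analytic in $\theta$, because $\alpha_c(\vartheta)/\alpha_c(\theta)$ is close to $1$, uniformly in $c$, for complex $\vartheta$ near $\theta$.

Let $\ell=I^{-1}s$ and $\tilde\ell_\vartheta=\ell_\vartheta\,\alpha(\theta)/\alpha(\vartheta)$. Since $P_\vartheta[s_\vartheta\sigma_\vartheta^{\mathrm T}]=I(\vartheta)$, the linearity of $\alpha(\theta) P_\theta$ in $\theta$ gives van der Laan's identity in the form

$$P_\theta\,[(1+u\cdot\sigma_\theta)\,\tilde\ell_\vartheta]=\theta+u-\vartheta.\tag{17}$$

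The conditional log-likelihood is concave in $\log p$. Outside an event of exponentially small probability it is strictly concave modulo constants. Hence the proof of Lemma 1, stopped at second order, applies to $Z(u)=(P_n-P)\tilde\ell_{\theta+u}$. It shows that the bias is $n^{-1}P[J\ell]+O(n^{-3/2})$, where $J$ is the derivative of $\tilde\ell_\vartheta$ at $\vartheta=\theta$.

By (17), $J$ is orthogonal to $\sigma$, so $P[J\ell]=-P[JI^{-1}\bar\sigma]$. Differentiating $E_\vartheta(\tilde\ell_\vartheta\mid C)=0$ gives $E(J\mid C)=-E(\ell s^{\mathrm T}\mid C)$. Consequently

$$E_\theta\theta_n=\theta+\beta^{(1)}/n+O(n^{-3/2}),\qquad\beta^{(1)}=I^{-1}P[s\,s^{\mathrm T}I^{-1}\bar\sigma].\tag{18}$$

It is convenient to regard the $\kappa_{xy}$ as conductances of an electrical network on $\mathcal X$ (see Doyle and Snell 1984). By (16),

$$v_{xy}(z)=(\sigma(x)-\sigma(y))^{\mathrm T}I^{-1}\sigma(z)$$

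is, up to an additive constant, the voltage at $z$ when a unit current flows from $x$ to $y$.

The components of $s$ span the same space as the functions $1\{X=x\}-\omega_x(C)$. Moreover,

$$E[(1\{X=x\}-\omega_x)s\mid C]=\sum_y\omega_x\omega_y(\sigma(x)-\sigma(y)),\qquad \bar\sigma=\sum_z(\omega_z-p_z)\sigma(z).$$

Hence $\beta^{(1)}=0$ if and only if

$$\sum_{y\ne x}\phi_{xy}=0\quad\text{for all }x,\qquad\text{where}\quad\phi_{xy}=P\Big[\omega_x\omega_y\sum_z(\omega_z-p_z)\,v_{xy}(z)\Big].\tag{19}$$

Note that $\phi_{xy}=-\phi_{yx}$, and that the additive constant in $v_{xy}$ is immaterial.

**Theorem 3.** *In the biased sampling model above, exactly one of the following holds.*

(i) *For $G$-almost every $c$, the function $w(\cdot,c)$ is a multiple of the indicator of a set $A_c$, and these sets belong to one laminar family. The bias of $F_n$ is then exponentially small at every $F$ with support $\mathcal X$.*

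(ii) *The bias of $F_n$ has exact order $n^{-1}$ for almost every $F$.*

*Proof.* Suppose first that $w$ has the form in (i). By connectedness, $A_C=\mathcal X$ with positive probability. Adjoin the singletons to the family, so that it becomes a tree. Then $\omega_x(c)$ is the product of the factors $F(B'\mid B)$ along the path from $A_c$ to $\{x\}$. Each factor is estimated by

$$\#\{i:X_i\in B',\ B\subseteq A_{C_i}\}\big/\#\{i:X_i\in B,\ B\subseteq A_{C_i}\}.$$

Replace this ratio by its true value if the denominator is zero.

Condition on all the $C_i$, and on which $X_i$ belong to each set on the path from $\mathcal X$ to $B$. The estimated factors above $B$ are then fixed, and the displayed ratio has mean $F(B'\mid B)$. Thus the product of the estimated factors from $\mathcal X$ to $\{x\}$ has mean $p_x$. It equals $F_n\{x\}$ outside an event of exponentially small probability. This proves the assertion about the bias in (i).

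Now suppose that (ii) fails. By (18) and analyticity, (19) holds for all positive $p$. We show that $w$ has the form in (i).

*Step 1: (19) is inherited by connected subsets with at least two points.* Any such subset can be enlarged to $\mathcal X$ by adding adjacent points one at a time. It therefore suffices to delete one point $o$ for which $\mathcal X'=\mathcal X\setminus\{o\}$ is connected. Take a positive $p$ on $\mathcal X'$, and consider $(1-\varepsilon)p+\varepsilon\delta_o$ as $\varepsilon\to0$.

By dominated convergence, the conductances within $\mathcal X'$ converge to those of the smaller model, and $\kappa_{xo}\to0$. For $x,y\in\mathcal X'$, the voltage $v_{xy}$, normalized by $v_{xy}(y)=0$, therefore converges on $\mathcal X'$. Its value at $o$ is an average of its other values, and stays bounded. Since $\omega_x\omega_o\to0$ pointwise, $\phi_{xy}$ converges to its counterpart in the smaller model.

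It remains to show that $\phi_{xo}\to0$. This is trivial unless $x$ is joined to $o$. In that case normalize $v_{xo}(x)=0$. For $z\in\mathcal X'$ the symmetry of $I^{-1}$ gives $v_{xo}(z)=v_{zx}(x)-v_{zx}(o)$, which is bounded. Also $|v_{xo}(o)|$ is the effective resistance between $x$ and $o$, which is at most $1/\kappa_{xo}$. Hence

$$|\phi_{xo}|\le O(\kappa_{xo})+\varepsilon+\frac{P[\omega_x\omega_o^2]}{\kappa_{xo}}=o(1)+\frac{\int w(o,c)\,\omega_x\omega_o\,dG}{\int w(o,c)\,\omega_x\,dG}.$$

In the last ratio the numerator tends to zero, while the denominator has a positive limit.

*Step 2: two points.* Let $1$ and $2$ be joined, and write $w_x=w(x,c)$. In the model restricted to $\{1,2\}$,

$$\phi_{12}=\frac{P[\omega_1\omega_2(\omega_1-p_1)]}{\kappa_{12}}=\frac{(p_1p_2)^2}{\alpha\kappa_{12}}\int\frac{w_1w_2(w_1-w_2)}{(p_1w_1+p_2w_2)^2}\,dG.$$

With $p_2=1-p_1$, the integrand is strictly decreasing in $p_1$ wherever it is non-zero. Since $\phi_{12}$ vanishes for all $p_1$, we get $w_1w_2(w_1-w_2)=0$ almost everywhere. This also holds trivially for points which are not joined. Hence $w(\cdot,c)=w_c1_{A_c}$ for almost every $c$.

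*Step 3: three points.* Suppose that two sets $A$ and $A'$, each occurring with positive probability, are neither nested nor disjoint. Choose points $1\in A\cap A'$, $2\in A\setminus A'$ and $3\in A'\setminus A$. The set $\{1,2,3\}$ is connected, and we restrict the model to it.

Let $g_0$ be the integral of $w_c$ with respect to $G$ over those $c$ for which $A_c$ contains all three points. Let $g_z$ be the corresponding integral over those $c$ for which $A_c$ omits only $z$. Then $g_2,g_3>0$. Put $t_z=g_z/(1-p_z)$.

For $\{x,y,z\}=\{1,2,3\}$ we have $\kappa_{xy}=p_xp_y(g_0+t_z)/\alpha$. With $\Delta=\kappa_{12}\kappa_{13}+\kappa_{12}\kappa_{23}+\kappa_{13}\kappa_{23}$, the voltages are

$$v_{xy}(x)=\kappa_{yz}/\Delta,\qquad v_{xy}(y)=-\kappa_{xz}/\Delta,\qquad v_{xy}(z)=0.$$

Only the truncation set $\{x,y\}$ contributes to $\phi_{xy}$, and on it $\omega_x-p_x=p_xp_z/(1-p_z)$. Therefore

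$$\phi_{xy}=\frac{(p_1p_2p_3)^2}{\alpha^2\Delta}\cdot\frac{t_z(t_x-t_y)}{1-p_z}.\tag{20}$$

Condition (19) says that $\phi_{12}=\phi_{23}=\phi_{31}$. But (20) gives

$$(1-p_3)\phi_{12}+(1-p_1)\phi_{23}+(1-p_2)\phi_{31}=0,$$

so all three vanish. Since $t_2,t_3>0$, this forces $t_1=t_2=t_3$, which cannot hold for all $p$. The sets $A_c$ therefore form a laminar family. $\square$

**Example** (*Random truncation*). If $(X,C)$ is observed only when $X<C$, the sets $A_c$ are nested. This is case (i), and it is the model in which van der Laan (1995) identified (1) with the Duhamel equation.

Under double truncation (Efron and Petrosian 1999), the $A_c$ are the intersections of the support with random intervals. In an identifiable model with finite support, the NPMLE has a bias of exact order $n^{-1}$, for almost every $F$, as soon as two of these sets occur with positive probability and overlap without being nested. For instance, let $F$ be uniform on $\{1,2,3\}$, with equally likely windows $\{1,2\}$ and $\{2,3\}$. Then (18) gives the bias

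$$\frac{(4,\,-8,\,4)}{27\,n}+O(n^{-3/2}).$$

The same two sets, used for censoring in Section 3, produced a bias of order $n^{-2}$.
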